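\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\crefname{assumption}{Assumption}{Assumptions}
\crefname{example}{Example}{Examples}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\mN}{m_{\mathrm{never}}}
\newcommand{\mL}{m_{\mathrm{lupi}}}
\newcommand{\mA}{m_{\mathrm{always}}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\acc}{\mathrm{acc}}

\title{The Worst-Case Slope Between the Log-Partition Gap\\ and the Gain from Privileged Information}
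\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features that are recorded only during training can improve a deployed predictor. Bokov, Schmitt, Dunjko and Wang score such \emph{privileged information} by a log-partition gap $\Delta Z$. They observe that the test-time gain tracks this score, and leave the slope of the relationship open. We determine the worst-case slope for well-specified Bayesian binary classification, over all priors and input spaces. With $N$ noisy labels, the expected log-likelihood gain is $O\bigl((1+\E\Delta Z)\sqrt{\log N/N}\bigr)$, and a model with one privileged bit per example attains this order. The slope is therefore far larger than the value $1/N$ suggested by the chain rule. When $\E\Delta Z$ is of order $\sqrt N$, the attainable pairs of gap and gain fill the region under an explicit Gaussian curve. This description is asymptotically exact for the log-odds margin, and within $5\%$ for log-likelihood at noise rate $1/4$. Without label noise no finite slope exists, and the largest accuracy gain is $\sqrt{\E\Delta Z}$ up to logarithms. This last law depends on the size of the label set: with many labels, the gap can tend to zero while the accuracy gain tends to one.
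\end{abstract}

\section{Introduction}

Training records are often richer than the inputs that a model receives in use. A scan in a research archive may come with a pathology report, whereas the scan of a new patient does not. Learning Using Privileged Information (LUPI)~\citep{vapnik} seeks to turn such training-only features into a better predictor. Since privileged information (PI) is costly, one would like to read its value from the training data.

Bokov et al.~\citep{bokov} propose a score for this purpose. They compare two Gibbs posteriors, one that always sees PI and one that never does. The difference $\Delta Z$ of the two log-partition functions decides which has the better PAC-Bayes certificate. In their experiments the test-time gain rises with $\Delta Z$, and in their classification experiment the two vanish together. They ask for the slope of this relationship, which would make the score quantitative. A comparison of upper certificates cannot supply it. The never-PI posterior minimizes the certificate among deployable posteriors \citep[Lemma~1]{bokov}, so the deployed LUPI posterior never has a better one, however large its true gain.

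We study the question when the Bayesian model is correct, so that no failure of the score can be blamed on misspecification. Since $\Delta Z$ accumulates over $N$ examples, the natural guess for the slope is $1/N$. We show that this guess can be wrong by a factor larger than $\sqrt N$, and we find what replaces it. Our contributions are:
\begin{itemize}
\item Under label noise, we show that the optimal slope is $\Theta(\sqrt{\log N/N})$ (\cref{thm:slope}). We identify the calibration curve at the critical scale $\E\Delta Z\asymp\sqrt N$ (\cref{thm:curve}), and we bound the gain by the gap actually observed (\cref{thm:observed}).
\item Without any noise assumption, we prove that the gain vanishes with the gap at a square-root rate, up to logarithms, uniformly over priors (\cref{thm:root}).
\item We construct examples showing that the square root is necessary for accuracy, that no linear bound holds for noiseless log-likelihood, and that the score fails for large label sets (\cref{thm:examples}).
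\end{itemize}

\section{Background}

Let $\mathcal X$ and $\mathcal X^*$ be standard Borel spaces. Labels lie in $\{\pm1\}$, except in \cref{thm:examples}(c). We write $S_n^*=((X_i,X_i^*,Y_i))_{i\le n}$ for a sample and $S_n$ for the same sample without PI. The training size is $N$, and the test example $(X,X^*,Y)$ is example number $N+1$. Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\subsection{Privileged Information and the Log-Partition Gap}

A \emph{model} consists of a law $\mu$ on $\mathcal X\times\mathcal X^*$ and a prior $\pi^*$ on a jointly measurable family of functions $f\colon\mathcal X\times\mathcal X^*\to[-1,1]$. The model may depend on $N$.

\begin{assumption}[Correct specification]\label{ass:spec}
The target $f$ is drawn from $\pi^*$. Given $f$, the examples are i.i.d., with $(X_i,X_i^*)\sim\mu$ and $\E[Y_i\mid f,X_i,X_i^*]=f(X_i,X_i^*)$.
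\end{assumption}

This assumption holds throughout. In particular, the law of the PI does not depend on $f$, as in \citep[Assumption~1]{bokov}. Deployment is by marginalization \citep[Example~1]{bokov}, that is, $[Tf](x)=\E_\mu[f(x,X^*)\mid X=x]$. For the log-loss at the Bayesian temperature, the partition functions and their gap are
\[
Z_n^*=\int\prod_{i\le n}\frac{1+Y_if(X_i,X_i^*)}2\,\pi^*(\dif f),\quad
Z_n=\int\prod_{i\le n}\frac{1+Y_i[Tf](X_i)}2\,\pi^*(\dif f),\quad
\Delta Z_n=\log\frac{Z_n^*}{Z_n}.
\]
Let $P_n$ be the law of $S_n^*$, and let $Q_n$ be its law when the labels are generated by $Tf$ instead of $f$. Then $\dif P_n/\dif Q_n=e^{\Delta Z_n}$. Consequently,
\begin{equation}\label{eq:tail}
D_n\coloneqq\E\Delta Z_n=\KL(P_n\Vert Q_n),\qquad \Pr(\Delta Z_n\le-s)\le e^{-s}\quad(s\ge0).
\end{equation}

The never-PI, deployed and always-PI posteriors have predictive means
\[
\mN=\E[Y\mid S_N,X],\qquad \mL=\E[Y\mid S_N^*,X],\qquad \mA=\E[Y\mid S_N^*,X,X^*].
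\]
For a convex function $b$, define the \emph{realized gain} and the \emph{envelope} by
\[
g_N^b=\E\,b(\mL)-\E\,b(\mN),\qquad G_N^b=\E\,b(\mA)-\E\,b(\mN).
\]
The three means form a martingale, so $0\le g_N^b\le G_N^b$. We use
\begin{equation}\label{eq:scores}
b_{\log}(m)=\sum_{y=\pm1}\frac{1+ym}2\log(1+ym),\qquad b_{\acc}(m)=\frac{|m|}2,\qquad b_{\mar}(m)=m\artanh m .
\end{equation}
The first two give the gains in test log-likelihood and in accuracy, which are the quantities plotted in \citep{bokov}. The third gives the gain in the expected margin $Y\artanh m$, where $\artanh m$ is half the predictive log-odds. We prove upper bounds for the envelope and lower bounds for the realized gain, so each bound applies to both.

\subsection{Evidence and Prediction}

The log marginal likelihood is a sum of one-step predictive scores~\citep{dawid,fong}. Here this gives
\begin{equation}\label{eq:chain}
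\Delta Z_{N+1}=\Delta Z_N+\log\frac{1+Y\mA}{1+Y\mN},\qquad D_N=\sum_{n<N}G_n^{\log}.
\end{equation}
Thus the envelope equals $D_N/N$ on average over \emph{smaller} sample sizes. The excess risk of a single Bayes predictor decreases with $n$, which turns such an average into a bound at size $N$~\citep{xu}. The envelope is a difference of two learning curves and need not decrease, so \cref{eq:chain} does not control $G_N^{\log}$. Lotfi et al.~\citep{lotfi} discuss this mismatch between marginal likelihood and generalization; our results quantify it for LUPI. Limits on the use of PI are also known for privileged empirical risk minimization~\citep{sharoni}, in terms of VC dimension rather than evidence.

We draw on several existing ideas. Our main example is built on a random code near capacity, whose Gaussian transition is classical~\citep{strassen,ppv}; see also the all-or-nothing transitions in~\citep{nwz}. Hiding a synthetic example among real ones is a form of sample amplification~\citep{axelrod}. \Cref{lem:flip}(i) is a relative of the generalized EXIT identities~\citep{measson}, and we bound posterior covariances as in the pinning lemma~\citep{montanari}.

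The closest results to \cref{lem:extra} concern secret sharing. Bogdanov et al.~\citep{bmtw} and Williamson~\citep{williamson} show that symmetric laws on bits with equal $k$-wise marginals have close marginals of somewhat higher order. Our bits come with inputs from an arbitrary space, and our marginals agree only approximately. The role of the alphabet size parallels its role in threshold secret sharing~\citep{bgk}.

\section{The Slope under Label Noise}\label{sec:noise}

We first express the envelope as the response of the gap to label noise. We then describe a family of examples and show that it matches the resulting bounds. Finally, we pass from the expected gap to the observed one.

\subsection{Basic assumptions}

\begin{assumption}[Noise floor]\label{ass:noise}
For a fixed $\eta\in(0,1/2)$, every hypothesis gives each label probability at least $\eta$. Equivalently, $|f|\le\gamma\coloneqq1-2\eta$.
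\end{assumption}

This says exactly that the log-loss is bounded, as the certificates in \citep{bokov} require. In this section $C$ denotes a constant that depends only on $\eta$. Put
\[
\beta=\log\frac{1-\eta}\eta,\qquad v=\sqrt{N\eta(1-\eta)},\qquad c=b_{\log}(\gamma),\qquad a=b_{\mar}(\gamma)=\frac{\gamma\beta}2,\qquad \kappa=\frac a{2c}.
\]
Under \cref{ass:noise} we can generate the labels as $Y_i=B_i\xi_i$. Here $B_i\in\{\pm1\}$ is a clean label with conditional mean $f(X_i,X_i^*)/\gamma$. The flips $\xi_i\in\{\pm1\}$ are i.i.d., independent of everything else, with $\Pr(\xi_i=-1)=\eta$. Let $K$ and $K'$ count the flipped labels among the first $N$ and the first $N+1$ examples, and set
\[
W=\frac{\eta-K'/(N+1)}{\eta(1-\eta)},\qquad\text{so that}\quad \E W=0,\quad \|W\|_2\le\frac1v .
\]

\begin{lemma}[Flip-count identities]\label{lem:flip}
Under \cref{ass:noise}:
\begin{enumerate}
\item[(i)] $2G_N^{\log}\le G_N^{\mar}=\frac\gamma2\,\E[W\Delta Z_{N+1}]$.
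\item[(ii)] Form $\widetilde S$ by inserting into $S_N^*$, at a uniformly random position, a fresh input from $\mu$ with a fair-coin label. Then $\E\Psi(f,\widetilde S)=\E[(1-\frac\gamma2W)\Psi(f,S_{N+1}^*)]$ for every bounded measurable $\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cref{pf:flip}.
\end{proof}

\begin{example}[Gated feature selection]\label{ex:gate}
Fix an integer $M\ge1$, $\gamma\in(0,1]$ and $\alpha\in[0,1]$. The input is $X=(\bu,e)$, with $\bu$ uniform on $\{\pm1\}^M$ and $e\sim\mathrm{Bernoulli}(\alpha)$. The PI $X^*$ is a fair sign, and $\bu,e,X^*$ are independent. The prior is uniform on
\[
f_\theta(\bu,e,x^*)=\gamma\,u_\theta\,(x^*)^e,\qquad\theta\in\{1,\dots,M\}.
\]
Without PI, a label with $e=1$ is a fair coin. The never-PI learner therefore loses a fraction $\alpha$ of its sample. We will choose $M$ so that the full sample is only just large enough to identify $\theta$.
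\end{example}

\subsection{The optimal slope and the calibration curve}

\begin{theorem}[Optimal slope]\label{thm:slope}
For $N\ge2$, every model satisfying \cref{ass:noise} obeys
\[
G_N^{\log}\le C\,(1+D_N)\sqrt{\frac{\log N}N}.
\]
For every sufficiently large $N$, some instance of \cref{ex:gate} with $\gamma=1-2\eta$ obeys
\[
g_N^{\log}\ge C^{-1}(1+D_N)\sqrt{\frac{\log N}N}.
\]
\end{theorem}
\begin{proof}
See \cref{pf:upper,pf:lower}.
\end{proof}

\paragraph{Proof idea.} By \cref{lem:flip}, the envelope is bounded by the correlation of the gap with a sub-Gaussian variable of size $N^{-1/2}$. The gap is nearly nonnegative by \cref{eq:tail}, so this correlation is controlled by its mean. In the example, $\theta$ is identified when unusually few labels are flipped. On that event the gain is constant, while the gap is only of order $\sqrt{N/\log N}$.

\medskip
The next result resolves the scale $D_N\asymp\sqrt N$, at which constant gains first become possible. Let $\psi(t)=\varphi(t)+t\Phi(t)$, an increasing bijection from $\mathbb R$ to $(0,\infty)$.

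\begin{theorem}[Calibration curve]\label{thm:curve}
Fix $t\in\mathbb R$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] For every sequence of models satisfying \cref{ass:noise} and $\limsup D_N/(\beta v)\le\psi(t)$,
\[
\limsup G_N^{\mar}\le a\,\Phi(t),\qquad \limsup G_N^{\log}\le\kappa\,c\,\Phi(t).
\]
\item[(b)] For every $\alpha_0\in[0,1]$ there are instances of \cref{ex:gate} with $\gamma=1-2\eta$ such that
\[
\frac{D_N}{\beta v}\to\psi(t),\qquad g_N^{\mar}\to(1-\alpha_0)\,a\,\Phi(t),\qquad g_N^{\log}\to(1-\alpha_0)\,c\,\Phi(t).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{pf:curve,pf:lower}.
\end{proof}

\paragraph{Proof idea.} Consider the expected gap as a function of the number of flips. Up to negligible errors, this function is nonnegative and falls by at most $\beta$ per flip. Its mean is the expected gap, and its mean decrement is proportional to the margin envelope. A Stein-type summation by parts shows that a hinge function is extremal under these constraints. The example produces a hinge.

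\begin{remark}
For the margin, \cref{thm:curve} determines the attainable region exactly at every noise level. For log-likelihood it determines the boundary up to the factor $\kappa$. We have $\kappa<1.05$ at $\eta=1/4$, $\kappa<1.2$ at $\eta=1/10$, and $\kappa\to1$ as $\eta\to1/2$. The case $\alpha_0=0$ shows that removing PI at test time does not lower the margin curve. The case $\alpha_0=1$ has zero gain, so no positive lower calibration exists.
\end{remark}

\subsection{From the expected gap to the observed gap}

A practitioner sees $\Delta Z_N$ rather than its mean. Let
\[
\Gamma=\E\Bigl[\log\frac{1+Y\mL}{1+Y\mN}\Bigm|S_N^*\Bigr]\ge0
\]
be the expected realized gain given the training sample.

\begin{theorem}[Bound from the observed gap]\label{thm:observed}
Under \cref{ass:noise}, for $N\ge2$ and $s\ge0$,
\[
\E\bigl[\Gamma\,\one\{\Delta Z_N\le s\}\bigr]\le\frac{C(1+s)}{\sqrt N}.
\]
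For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
$\Gamma\le C\bigl(1+(\Delta Z_N)_+\bigr)\log N/(\varepsilon\sqrt N)$.
\end{theorem}
\begin{proof}
See \cref{pf:observed}.
\end{proof}

\paragraph{Proof idea.} Truncate the relative entropy at log-likelihood ratio $s+\beta$. One more example increases the truncated divergence by at least the left-hand side. A synthetic example cannot increase it at all, and \cref{lem:flip}(ii) shows that a real example and a synthetic one have nearly the same effect.

\begin{remark}
Taking $s=0$ gives a guarantee for the sign criterion of \citep{bokov}. Discarding PI whenever $\Delta Z_N\le0$ forfeits an expected log-likelihood gain of $O(N^{-1/2})$, whatever the prior.
\end{remark}

\section{Removing the Noise Floor}\label{sec:noiseless}

We now drop \cref{ass:noise}. A single wrong label may then be impossible under the model, so synthetic examples can no longer be hidden. It is not even clear that a small gap forces a small gain, because the gap depends on $N$ examples and the gain on $N+1$.

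\subsection{A square-root law}

The next lemma shows that two mixtures of binary classifiers cannot become distinguishable in a single step.

\begin{lemma}[One-step extrapolation]\label{lem:extra}
Take any two priors on $[-1,1]$-valued regression functions, with a common input law. Let $P_n,Q_n$ be the resulting laws of $n$ labelled examples. For every integer $r\ge1$ with $4r^2\le N+1$,
\[
\TV(P_{N+1},Q_{N+1})\le4r^2\TV(P_N,Q_N)+\sqrt{2r\KL(P_N\Vert Q_N)}+e^{-r/2}.
\]
\end{lemma}
\begin{proof}
See \cref{pf:extra}.
\end{proof}

\paragraph{Proof idea.} Condition on all but $j=4r^2$ examples. The only statistic of the remaining labels that is invisible in every proper marginal is their parity. Its squared bias is the $j$th signed moment of the overlap between two posterior draws. All lower moments are small, and a polynomial with bounded coefficients extrapolates from them to the $j$th.

\begin{theorem}[Square-root law]\label{thm:root}
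Let $N\ge3$ and $D\in(0,1)$. Every model with $D_N\le D$ satisfies
\[
G_N^{\acc}\le\tfrac12\E|\mA-\mN|\le6\sqrt D\,\log^2(e/D)+2e^{-\sqrt N/4}.
\]
\end{theorem}
\begin{proof}
See \cref{pf:extra}.
\end{proof}

\begin{remark}\label{rem:losses}
The bound holds for every loss with values in $[0,1]$, since its Bayes risk is $\frac12$-Lipschitz in the predictive mean. It holds for $G_N^{\log}$ up to one more logarithmic factor, since the binary entropy $\mathrm h$ is concave and satisfies $|\mathrm h(p)-\mathrm h(q)|\le\mathrm h(|p-q|)$.
\end{remark}

\subsection{Limits of further improvement}

In part (c) below, the partition functions are again the two marginal likelihoods, and $g_N^{\acc}$ is again the difference of the two Bayes accuracies.

\begin{theorem}[Noiseless examples]\label{thm:examples}\leavevmode
\begin{enumerate}
\item[(a)] For all integers $\lambda\ge1$ and $N\ge10$, some model has $D_N\le1/\lambda$ and $g_N^{\acc}\ge1/(16\sqrt\lambda)$.
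\item[(b)] For every integer $\lambda\ge9$ and all sufficiently large $N$, some model has $D_N\le10e^{-2\lambda}$ and $g_N^{\log}\ge\frac13e^{-3\lambda/2}$.
\item[(c)] For every prime power $q$ and every $N\ge1$, some model with $q$ labels has
\[
D_N\le\frac{\log q}{q-1},\qquad \Pr(\Delta Z_N\ne0)\le\frac1{q-1},\qquad g_N^{\acc}\ge1-\frac3{q-1}-\frac2{\sqrt N}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{pf:examples}.
\end{proof}

\paragraph{Proof idea.} In (a), about $\lambda$ hypotheses fit the sample, and their majority vote has an advantage of order $\lambda^{-1/2}$. In (b), PI carries evidence about one hypothesis of tiny prior mass. This evidence matters when all other hypotheses are refuted, which the test label makes much more likely. In (c), the sample is a square linear system: it determines the target, but has no spare equation that could serve as evidence.

\begin{remark}
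Part (a) shows that the exponent $1/2$ in \cref{thm:root} is optimal. Part (b) gives a log-likelihood gain of order $D^{3/4}$ with $D_N\le D$, so no finite slope exists. This is despite the bound $g_n^{\log}\le D_N$, valid for every $n<N$ by \cref{eq:chain}. Part (c) shows that \cref{thm:root} has no version that is uniform in the number of labels.
\end{remark}

\section{Conclusion}

In a correct Bayesian model with binary labels, the log-partition gap bounds the gain from PI from above, and we have determined the order of the best such bound. With label noise, a constant gain requires a gap of order $\sqrt N$, and that much suffices. Without noise a constant gap suffices, and smaller gaps obey a square-root law.

Our results assume correct specification and deployment by marginalization. They do not cover PI whose law depends on the target, such as the cluster labels in the mixture experiment of \citep{bokov}. Several quantitative questions remain open: the factor $\kappa$ in \cref{thm:curve}, the logarithms in \cref{thm:root}, and the sharp law for accuracy under noise. For noiseless log-likelihood we have only placed the optimal exponent in $[1/2,3/4]$.

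\begin{thebibliography}{99}
\bibitem{axelrod} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem{bgk} A.~Bogdanov, S.~Guo, and I.~Komargodski. Threshold secret sharing requires a linear size alphabet. \emph{TCC}, 2016.
\bibitem{bmtw} A.~Bogdanov, N.~S.~Mande, J.~Thaler, and C.~Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
\bibitem{bokov} V.~Bokov, S.~Schmitt, V.~Dunjko, and H.~Wang. Quantifying the value of privileged information using a PAC-Bayesian approach. arXiv:2609.12891, 2026.
\bibitem{bek} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc.\ London Math.\ Soc.}, 79, 1999.
\bibitem{dawid} A.~P.~Dawid. Statistical theory: The prequential approach. \emph{J.\ Roy.\ Statist.\ Soc.\ A}, 147, 1984.
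\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley, 1968.
\bibitem{fong} E.~Fong and C.~C.~Holmes. On the marginal likelihood and cross-validation. \emph{Biometrika}, 107, 2020.
\bibitem{lotfi} S.~Lotfi, P.~Izmailov, G.~Benton, M.~Goldblum, and A.~G.~Wilson. Bayesian model selection, the marginal likelihood, and generalization. \emph{ICML}, 2022.
\bibitem{measson} C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Trans.\ Inf.\ Theory}, 55, 2009.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur.\ Trans.\ Telecommun.}, 19, 2008.
\bibitem{nwz} J.~Niles-Weed and I.~Zadik. It was ``all'' for ``nothing'': Sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.
\bibitem{ppv} Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans.\ Inf.\ Theory}, 56, 2010.
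\bibitem{sharoni} M.~Sharoni and S.~Sabato. On the capacity limits of privileged ERM. arXiv:2303.02658, 2023.
\bibitem{strassen} V.~Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. \emph{Trans.\ Third Prague Conf.\ Inf.\ Theory}, 1962.
\bibitem{szarek} S.~J.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.
\bibitem{vapnik} V.~Vapnik and A.~Vashist. A new learning paradigm: Learning using privileged information. \emph{Neural Networks}, 22, 2009.
\bibitem{williamson} C.~Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.
\bibitem{xu} A.~Xu and M.~Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.
\end{thebibliography}

\appendix
\section{Proofs of the Upper Bounds}

In \cref{pf:flip,pf:upper,pf:curve,pf:observed} we write $n=N+1$ and $U=\Delta Z_n$. By \cref{eq:tail,eq:chain} and \cref{ass:noise},
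\begin{equation}\label{eq:U}
|U-\Delta Z_N|\le\beta,\qquad |U|\le n\beta,\qquad \E U\le D_N+\log2,\qquad \E U_-\le1,\qquad \E U_-^2\le2 .
\end{equation}

\subsection{Flip-Count Identities}\label{pf:flip}

\begin{proof}[Proof of \cref{lem:flip}]
We have
\begin{equation}\label{eq:series}
b_{\mar}(m)=\sum_{k\ge1}\frac{m^{2k}}{2k-1},\qquad b_{\log}(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}.
\end{equation}
Hence $b_{\mar}-2b_{\log}$ is convex, and Jensen's inequality gives $2G_N^{\log}\le G_N^{\mar}$.

The statistic $U$ is symmetric in the examples. The clean examples are exchangeable and independent of the flips. Therefore $\E[U\mid\xi_1,\dots,\xi_n]=\bar U(K')$ for some function $\bar U$. Comparing $\xi_n=1$ with $\xi_n=-1$ in \cref{eq:chain} gives, for $0\le k\le N$,
\begin{equation}\label{eq:delta}
\delta(k)\coloneqq\bar U(k)-\bar U(k+1)=2\,\E\bigl[B_n(\artanh\mA-\artanh\mN)\bigm|K=k\bigr].
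\end{equation}
Since $Y=B_n\xi_n$ and $\E\xi_n=\gamma$, it follows that
\begin{equation}\label{eq:mar}
G_N^{\mar}=\E\bigl[Y(\artanh\mA-\artanh\mN)\bigr]=\tfrac\gamma2\,\E\delta(K).
\end{equation}
Let $p$ and $p'$ be the mass functions of $K$ and $K'$. For $0\le k\le n$,
\begin{equation}\label{eq:binom}
\frac{p(k)-p(k-1)}{p'(k)}=\frac{n-k}{n(1-\eta)}-\frac k{n\eta}=\frac{\eta-k/n}{\eta(1-\eta)}.
\end{equation}
Summation by parts now yields $\E\delta(K)=\E[UW]$, which proves (i).

For (ii), replace one uniformly chosen flip among $\xi_1,\dots,\xi_n$ by a fair sign. Jointly with $f$, the resulting sample has the law of $\widetilde S$. The new law of the flips has density $n^{-1}\sum_i(1+\gamma\xi_i)^{-1}=1-\frac\gamma2W$ with respect to the old one.
\end{proof}

\subsection{Optimal Slope}\label{pf:upper}

\begin{proof}[Proof of the upper bound in \cref{thm:slope}]
Hoeffding's inequality gives $|\eta-K'/n|\le\sqrt{\log n/n}$ outside an event of probability $2n^{-2}$. By \cref{eq:U}, $\E|U|\le D_N+3$. Hence \cref{lem:flip}(i) gives
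\[
G_N^{\log}\le\frac\gamma4\E|UW|\le\frac\gamma{4\eta(1-\eta)}\Bigl((D_N+3)\sqrt{\frac{\log n}n}+\frac{2\beta}n\Bigr).\qedhere
\]
\end{proof}

\subsection{Calibration Curve}\label{pf:curve}

\begin{proof}[Proof of \cref{thm:curve}(a)]
\emph{Step 1: the decrement is essentially at most $\beta$.}
Let $m_l(x)=\E[[Tf](x)\mid S_l]$, so that $\mN=m_N(X)$. Integrals and norms in $x$ refer to the $X$-marginal of $\mu$. Put
\[
\zeta=\int(Tf-m_N)\artanh m_N\dif\mu .
\]
In \cref{eq:delta} we have $2B_n\artanh\mA\le\beta$. Given $f$, the training sample and its flips, the mean of $B_n\artanh\mN$ is $\gamma^{-1}\int Tf\,\artanh m_N\dif\mu$. This is at least $\zeta/\gamma$, because $m\artanh m\ge0$. Thus
\begin{equation}\label{eq:cap}
\delta(k)\le\beta+\tfrac2\gamma\,\E\bigl[|\zeta|\bigm|K=k\bigr].
\end{equation}

We show that $\E|\zeta|\to0$ uniformly over models. Let $\mathcal E_l=\E\|Tf-m_l\|_2^2$, and let $\Sigma(x,x')$ be the covariance function of $Tf$ given $S_N$. Bayes' rule gives
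\[
m_n(x)-m_N(x)=\frac{Y\,\Sigma(x,X)}{1+Ym_N(X)}.
\]
Given $(S_N,X)$, the second moment of this increment is $\Sigma(x,X)^2/(1-m_N(X)^2)$. By orthogonality of martingale increments, $\E\iint\Sigma^2\le\mathcal E_N-\mathcal E_n$.

Applying the estimator $m_n$ to $\widetilde S$, with its PI deleted, uses only $S_N$ and independent randomness. Its mean squared error is therefore at least $\mathcal E_N$. The squared error is at most $4$, so \cref{lem:flip}(ii) gives $\mathcal E_N\le\mathcal E_n+2/v$. Consequently,
\[
\E\zeta^2=\E\iint\Sigma(x,x')\artanh m_N(x)\artanh m_N(x')\dif\mu\dif\mu\le\frac{\beta^2}4\sqrt{\frac2v}\longrightarrow0 .
\]

\emph{Step 2: summation by parts.}
Let $k_0=\lfloor N\eta+tv\rfloor$, which lies in $[0,N]$ for large $N$. Let $H(k)=\Pr(K'\le k)$ and $s=p(k_0)/H(k_0)$. Define
\[
\chi(k)=\frac{sH(k)}{p(k)}\quad(0\le k\le k_0),\qquad \chi(k)=1\quad(k>k_0).
\]
The ratio $H(k)/p(k)=1-\eta+\sum_{i\ge1}p(k-i)/p(k)$ is nondecreasing in $k$, because $p$ is log-concave. Hence $0\le\chi\le1$. Summation by parts and \cref{eq:binom} give $\E[\chi(K)\delta(K)]=\E[U\widehat W]$, where $\widehat W=s$ on $\{K'\le k_0\}$ and $\widehat W=W$ elsewhere.

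By \cref{eq:binom}, $s=\E[W\mid K'\le k_0]$. Thus $\widehat W$ is a conditional expectation of $W$, so $\|\widehat W\|_2\le1/v$. Also $\widehat W\le s$, since $W$ decreases in $K'$. Using \cref{eq:U},
\[
\E[\chi(K)\delta(K)]\le s\,\E U+\E[U_-(s-\widehat W)]\le s(D_N+\log2)+\sqrt2\,(s+1/v).
\]
By \cref{eq:cap},
\[
\E[(1-\chi(K))\delta(K)]\le\beta\bigl(\Pr(K\le k_0)-s\,\E(k_0+1-K')_+\bigr)+\tfrac2\gamma\E|\zeta| .
\]

\emph{Step 3: the limit.}
The local and integral de Moivre--Laplace theorems give $\Pr(K\le k_0)\to\Phi(t)$ and $sv\to\varphi(t)/\Phi(t)$. By uniform integrability, $\E(k_0+1-K')_+/v\to\psi(t)$. Adding the two bounds of Step 2, we obtain
\[
\limsup\E\delta(K)\le\frac{\varphi(t)}{\Phi(t)}\beta\psi(t)+\beta\Bigl(\Phi(t)-\frac{\varphi(t)}{\Phi(t)}\psi(t)\Bigr)=\beta\Phi(t).
\]
Now \cref{eq:mar} gives the margin bound. The log-likelihood bound follows from \cref{lem:flip}(i), since $a/2=\kappa c$.
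\end{proof}

\subsection{Observed Gap}\label{pf:observed}

\begin{proof}[Proof of \cref{thm:observed}]
Let $\bar s=s+\beta$ and $L_l=e^{\Delta Z_l}$. The function $\phi(L)=\sup_{u\le\bar s}(uL-e^u+1)$ is convex and equals $L\log L-L+1$ for $L\le e^{\bar s}$. Under $Q$ the process $(L_l)$ is a martingale, so
\[
\E_Q[\phi(L_n)\mid S_N^*]-\phi(L_N)\ge0 .
\]
On $\{\Delta Z_N\le s\}$ we have $L_n\le e^{\bar s}$, and this difference equals $L_N\E_P[U-\Delta Z_N\mid S_N^*]$. That is at least $L_N\Gamma$, because $\mA$ is the true conditional mean of $Y$ and so maximizes the expected log score. Therefore
\[
\E_P\bigl[\Gamma\one\{\Delta Z_N\le s\}\bigr]\le\E_Q\phi(L_n)-\E_Q\phi(L_N).
\]
Let $V=\min(U,\bar s)$, viewed as a function of $n$ examples. By the definition of $\phi$,
\[
\E_Q\phi(L_n)=\E_PV-\E_Qe^V+1,\qquad \E_Q\phi(L_N)\ge\E_PV(\widetilde S)-\E_Qe^{V(\widetilde S)}+1 .
\]
Since $|Tf|\le\gamma$, \cref{lem:flip}(ii) also holds under $Q$, with the same law of $W$. The difference is thus at most $\frac\gamma2(\E_P|VW|+\E_Q[e^V|W|])$.

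By \cref{eq:U}, $\E_P|VW|\le(\bar s+\sqrt2)/v$. For the other term, use $\E_Qe^V\le1$ and the inequality $xy\le x\log x+e^y$ for $x>0$:
\[
\sqrt n\,\E_Q[e^V|W|]\le\E_Q[Ve^V]+\E e^{\sqrt n|W|}\le\bar s+C .
\]
The last step uses Hoeffding's lemma. This proves the first claim.

Finally, split the range $[1,1+N\beta]$ of $1+(\Delta Z_N)_+$ into dyadic intervals. By the first claim, each interval contributes at most $C/\sqrt N$ to $\E[\Gamma/(1+(\Delta Z_N)_+)]$. There are at most $C\log N$ intervals, and Markov's inequality gives the second claim.
\end{proof}

\subsection{Extrapolation and the Square-Root Law}\label{pf:extra}

\begin{proof}[Proof of \cref{lem:extra}]
Let $j=4r^2$, $\tau_l=\TV(P_l,Q_l)$ and $D=\KL(P_N\Vert Q_N)$. Draw a fair sign $\sigma$, draw $h$ from the first prior if $\sigma=1$ and from the second otherwise, and generate examples $(z_i,Y_i)_{i\le N+1}$ from $h$. Let $\mathcal T$ consist of the examples with $i>j$. Write $\langle\cdot\rangle$ for the posterior average over $(\sigma,h)$ given $\mathcal T$. For $y\in\{\pm1\}^j$ and $k\le j$, put
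\[
\nu(y)=\Bigl\langle\sigma\prod_{i\le j}\frac{1+y_ih(z_i)}2\Bigr\rangle,\qquad
\hat\nu_k=\sum_y\nu(y)\,y_1\cdots y_k=\Bigl\langle\sigma\prod_{i\le k}h(z_i)\Bigr\rangle .
\]

\emph{Step 1: reduction to the parity.}
Let $A_i$ average a function on $\{\pm1\}^j$ over $y_i$, and let $\|\cdot\|_1$ be the sum of absolute values. Then $\E\|\nu\|_1=\tau_{N+1}$ and $\E\|A_i\nu\|_1=\tau_N$. Because labels are binary, $I-A_i$ is half the difference between the identity and a coordinate flip. It is therefore a contraction for $\|\cdot\|_1$. Consider the telescoping identity
\[
\nu=\prod_{i\le j}(I-A_i)\,\nu+\sum_{i\le j}\prod_{l<i}(I-A_l)\,A_i\nu .
\]
Its first term is the function $2^{-j}\hat\nu_j\,y_1\cdots y_j$, which has norm $|\hat\nu_j|$. Hence
\begin{equation}\label{eq:parity}
\tau_{N+1}\le j\tau_N+\sqrt{M_j},\qquad\text{where }M_k\coloneqq\E\hat\nu_k^2 .
\end{equation}

\emph{Step 2: the lower moments are small.}
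Let $(\sigma',h')$ be a second, independent posterior draw, and let $O=\E_z[h(z)h'(z)]\in[-1,1]$. The inputs $z_1,\dots,z_j$ are i.i.d.\ and independent of $\mathcal T$, so $M_k=\E\langle\sigma\sigma'O^k\rangle$. Also $\hat\nu_k=\E[\sigma Y_1\cdots Y_k\mid\mathcal T,z_1,\dots,z_k]$. For $k<j$ this does not involve example $j$. Conditioning first on the other $N$ examples and applying Jensen's inequality gives
\begin{equation}\label{eq:low}
M_k\le\E\bigl(\E[\sigma\mid(z_i,Y_i)_{i\ne j}]\bigr)^2=\frac12\int\frac{(\dif P_N-\dif Q_N)^2}{\dif P_N+\dif Q_N}\le\int\bigl(\sqrt{\dif P_N}-\sqrt{\dif Q_N}\bigr)^2\le D .
\end{equation}

\emph{Step 3: extrapolation.}
We interpolate at square nodes, a device familiar from Littlewood-type problems~\citep{bek}. Let
\[
c_l=\frac{2(-1)^l(r!)^2}{(r-l)!\,(r+l)!}\quad(1\le l\le r),\qquad R(o)=o^j+\sum_{l=1}^rc_l\,o^{\,j-2l^2}.
\]
Then $|c_l|\le2$. We claim that $|R|\le e^{-r}$ on $[-1,1]$. Clearly $R(0)=0$. For $o\ne0$, write $o^2=e^{-s}$ with $s\ge0$, and let $F(w)=e^{-s(2r^2-w)}$, so that $F(l^2)=o^{j-2l^2}$. The product of $l^2-k^2$ over $k\in\{0,\dots,r\}\setminus\{l\}$ equals $(-1)^r(r!)^2$ for $l=0$, and $(-1)^{r-l}(r-l)!(r+l)!/2$ for $l\ge1$. Therefore $R(o)$ is $(-1)^r(r!)^2$ times the divided difference of $F$ at $0,1,4,\dots,r^2$. This divided difference equals $F^{(r)}(w)/r!$ for some $w\in[0,r^2]$. Hence
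\[
|R(o)|\le r!\,s^re^{-sr^2}\le r!\,(er)^{-r}\le e^{-r}.
\]
It follows that $M_j+\sum_lc_lM_{j-2l^2}=\E\langle\sigma\sigma'R(O)\rangle\le e^{-r}$. By \cref{eq:low}, $M_j\le2rD+e^{-r}$, and \cref{eq:parity} completes the proof.
\end{proof}

\begin{proof}[Proof of \cref{thm:root}]
The first inequality follows from \cref{eq:scores}. For the second, consider the law that draws $S_N^*$ from $P_N$ and then draws the test example from its conditional law under $Q$. Its total variation distance from $P_{N+1}$ is $\frac12\E|\mA-\mN|$, and its distance from $Q_{N+1}$ is $\tau_N$. Apply \cref{lem:extra} to the laws of $f$ and $Tf$, with inputs $z=(x,x^*)$. Together with Pinsker's inequality, this gives
\[
\tfrac12\E|\mA-\mN|\le(4r^2+1)\sqrt{D/2}+\sqrt{2rD}+e^{-r/2}\le5r^2\sqrt D+e^{-r/2}.
\]
Take $r=\min\{\lceil\log(1/D)\rceil,\lfloor\sqrt{N+1}/2\rfloor\}$. Then $r\le\log(e/D)$ and $e^{-r/2}\le\sqrt D+2e^{-\sqrt N/4}$.
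\end{proof}

\section{Analysis of the Examples}

\subsection{Gated Feature Selection}\label{pf:gate}

In \cref{ex:gate}, put $Y_i'=Y_i(X_i^*)^{e_i}=\xi_iu_{i\theta}$, where the flips have mean $\gamma$. The pairs $(\bu_i,Y_i')$ are independent of the gates and of the PI. For $l$ such pairs, define
\[
\Lambda_l=\frac1M\sum_{\vartheta=1}^M\prod_{i\le l}(1+\gamma Y_i'u_{i\vartheta}),\qquad
J_l=\sum_{i\le l}\log(1+\gamma\xi_i)-\log M,\qquad w_l=\frac{e^{J_l}}{\Lambda_l}.
\]
Here $\Lambda_l$ is the likelihood ratio against fair-coin labels, $e^{J_l}$ is the term of the true index, and $w_l$ is its posterior mass. Let $d_l=\E\log\Lambda_l\ge0$, and let $\bar m_l$ be the predictive mean of a fresh $Y'$.

The LUPI learner sees all $N$ pairs, while the never-PI learner sees $N'\sim\mathrm{Bin}(N,1-\alpha)$ of them. Both predictive means vanish at a test input with $e=1$. Hence, for the scores in \cref{eq:scores},
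\begin{equation}\label{eq:gate}
D_N=d_N-\E d_{N'},\qquad g_N^b=(1-\alpha)\bigl(\E\,b(\bar m_N)-\E\,b(\bar m_{N'})\bigr).
\end{equation}

Given the flips, the terms of $\Lambda_l$ with $\vartheta\ne\theta$ have total mean at most $1$. Moreover, $\Lambda_l\ge e^{J_l}$ and $\E[1/\Lambda_l]\le1$, and the latter implies $\E(\log\Lambda_l)_-\le1$. These facts and Jensen's inequality give, for every real $s$,
\begin{gather}
\E(J_l)_+-1\le d_l\le\E\log(1+e^{J_l}),\label{eq:d}\\
\E[w_l\mid J_l]\ge\frac{e^{J_l}}{1+e^{J_l}},\qquad \E w_l\le\Pr(J_l>-s)+e^{-s}.\label{eq:w}
\end{gather}
Finally, $\bar m_l/\gamma$ is a posterior-weighted average of independent fair signs. The expected sum of the squared posterior weights equals $\E w_l$. Therefore
\begin{equation}\label{eq:m}
\E\bar m_l^2=\gamma^2\E w_l,\qquad |\bar m_l|\ge\gamma(2w_l-1).
\end{equation}

\subsection{Lower Bounds under Label Noise}\label{pf:lower}

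Let $|t|\le\sqrt{\log N}$ and $\alpha\ge N^{-1/4}$. Choose
\[
k=\lfloor N\eta+tv\rfloor,\qquad M=\bigl\lceil(1+\gamma)^{N-k}(1-\gamma)^k\bigr\rceil .
\]
Then $\log M=Nc+O(\sqrt{N\log N})$ and $J_N=\beta(k-K)-o(1)$, with a deterministic error term.

The variable $J_{N'}$ has the law of $\sum_{i\le N}(1-e_i)\log(1+\gamma\xi_i)-\log M$. It is at most $N$, and its mean is $-\alpha Nc+O(\sqrt{N\log N})$. By Hoeffding's inequality, it exceeds $-\alpha Nc/2$ with probability $e^{-\Omega(\sqrt N)}$. By \cref{eq:series}, both $b_{\log}$ and $b_{\mar}$ satisfy $b(m)\le b(\gamma)m^2/\gamma^2$ for $|m|\le\gamma$. So \cref{eq:d,eq:w,eq:m} show that $\E d_{N'}$ and $\E\,b(\bar m_{N'})$ are $e^{-\Omega(\sqrt N)}$. The never-PI terms in \cref{eq:gate} are thus negligible.

\begin{proof}[Proof of \cref{thm:curve}(b)]
Keep $t$ fixed and take $\alpha=\max\{\alpha_0,N^{-1/4}\}$. Then $J_N/(\beta v)$ converges in law to $\mathcal N(t,1)$ and has bounded second moment. By \cref{eq:d}, $D_N/(\beta v)\to\psi(t)$.

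Let $b\in\{b_{\log},b_{\mar}\}$. Taking $s=N^{1/4}$ in \cref{eq:w} gives $\E\,b(\bar m_N)\le b(\gamma)\E w_N\le b(\gamma)\Phi(t)+o(1)$. Conversely, the event $\{J_N>N^{1/4}\}$ has probability tending to $\Phi(t)$. Conditionally on it, $w_N\to1$ in probability by \cref{eq:w}, so $|\bar m_N|\to\gamma$ by \cref{eq:m}. Hence $\E\,b(\bar m_N)\to b(\gamma)\Phi(t)$, and \cref{eq:gate} gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in \cref{thm:slope}]
Take $t=-\frac12\sqrt{\log N}$ and $\alpha=1/2$, and let $\varpi=\Pr(K\le k)$. The binomial tail is asymptotic to $\Phi(t)$ when $|t|=o(N^{1/6})$ \citep[Sec.~VII.6]{feller}, so $\varpi=N^{-1/8+o(1)}$.

For $l\le k$, the mass function of $K$ satisfies $p(l-1)/p(l)\le k/(N\eta)<1$. Hence $\Pr(K\le k-i)\le\varpi\,(k/(N\eta))^i$. Summing over $i\ge1$ gives $\E(k-K)_+\le\varpi N\eta/(N\eta-k)$. By \cref{eq:d}, for large $N$,
\[
1+D_N\le1+\log2+\beta\,\E(k-K)_+\le C\varpi\sqrt{N/\log N}.
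\]
On $\{K\le k\}$ we have $J_N\ge-o(1)$, so $\E w_N\ge\varpi/3$ by \cref{eq:w}. Since $b_{\log}(m)\ge m^2/2$, \cref{eq:gate,eq:m} give $g_N^{\log}\ge\gamma^2\varpi/12-e^{-\Omega(\sqrt N)}$. The two estimates together prove the claim.
\end{proof}

\subsection{Noiseless Examples}\label{pf:examples}

\begin{proof}[Proof of \cref{thm:examples}(a)]
Use \cref{ex:gate} with $\gamma=1$, $\alpha=1/2$ and $M=\lambda2^N$. Then $e^{J_l}=2^l/M$, so $D_N\le\log(1+1/\lambda)\le1/\lambda$ by \cref{eq:d}.

Let $R\ge1$ be the number of indices consistent with all $N$ pairs, so that $\E R\le1+\lambda$. Given $R$, the mean $\bar m_N$ is an average of $R$ fair signs. Its expected absolute value is at least $(2R)^{-1/2}$ by the sharp Khinchin inequality~\citep{szarek}. Jensen's inequality then gives $\E|\bar m_N|\ge1/(2\sqrt\lambda)$.

Taking $s=-J_l$ in \cref{eq:w} gives $\E\bar m_{N'}^2\le\E2^{N'}/M=(3/4)^N/\lambda$. Hence $\E|\bar m_{N'}|\le1/(4\sqrt\lambda)$ for $N\ge10$. By \cref{eq:gate}, $g_N^{\acc}=\frac14(\E|\bar m_N|-\E|\bar m_{N'}|)\ge1/(16\sqrt\lambda)$.
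\end{proof}

\begin{proof}[Proof of \cref{thm:examples}(b)]
Let $\epsilon=e^{-\lambda}$ and $M=\lambda2^N$. The input $\bu$ is uniform on $\{\pm1\}^M$, and $X^*$ is an independent fair sign. The prior spreads mass $1-\epsilon$ uniformly over the functions $f_\theta=u_\theta$. It gives mass $\epsilon$ to $f_0=x^*/\sqrt N$, for which $Tf_0=0$.

Write $\E_0$ and $\Pr_0$ for the reference law with fair-coin labels. Let $R$ and $R'$ count the coordinates of $\bu$ that agree with the first $N$ and the first $N+1$ labels, and let $L=\prod_{i\le N}(1+Y_iX_i^*/\sqrt N)$. Under the reference law, $R\sim\mathrm{Bin}(M,2^{-N})$, $R'\sim\mathrm{Bin}(M,2^{-N-1})$, and $L$ is independent of both. Moreover,
\[
\E_0L=1,\qquad \E_0(L-1)^2=(1+1/N)^N-1\le2,\qquad \E_0[L\log L]=N\,b_{\log}(N^{-1/2})\ge\tfrac12 .
\]

The densities of $P_N$ and $Q_N$ are $(1-\epsilon)R/\lambda+\epsilon L$ and $(1-\epsilon)R/\lambda+\epsilon$. Bounding relative entropy by the $\chi^2$-divergence gives
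\[
D_N\le2\epsilon^2\,\E_0\frac1{(1-\epsilon)R/\lambda+\epsilon}\le2\epsilon^2\Bigl(\frac{\Pr_0(R=0)}\epsilon+\E_0\frac{4\lambda}{R+1}\Bigr)\le10\epsilon^2 .
\]
Here we used $\Pr_0(R=0)\le e^{-\lambda}$ and $\E_0[1/(R+1)]\le1/\lambda$.

By the chain rule, $D_N+g_N^{\log}$ is the relative entropy between the laws of $(S_N^*,X,Y)$ under $P$ and under $Q$. Their densities are
\[
\mathsf p=2(1-\epsilon)R'/\lambda+\epsilon L,\qquad \mathsf q=2(1-\epsilon)R'/\lambda+\epsilon .
\]
Restricting the nonnegative integrand $\mathsf p\log(\mathsf p/\mathsf q)-\mathsf p+\mathsf q$ to $\{R'=0\}$ gives $D_N+g_N^{\log}\ge\frac\epsilon2\Pr_0(R'=0)$. As $N\to\infty$, $\Pr_0(R'=0)\to\sqrt\epsilon$. Thus $\liminf g_N^{\log}\ge\frac12\epsilon^{3/2}-10\epsilon^2$, which exceeds $\frac13\epsilon^{3/2}$ when $\lambda\ge9$.
\end{proof}

\begin{proof}[Proof of \cref{thm:examples}(c)]
Let $\theta$ and $\bu$ be uniform on $\mathbb F_q^N$, let $X^*$ be uniform on $\mathbb F_q$, and let $e\sim\mathrm{Bernoulli}(\alpha)$ with $\alpha=N^{-1/2}$, all independent. Set $X=(\bu,e)$ and $Y=\theta\cdot\bu+eX^*$.

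Let $\varrho^*$ be the rank of all $N$ training vectors, and let $\varrho$ be the rank of the $N'$ vectors with $e_i=0$. Then $Z_N^*=q^{-\varrho^*}$ and $Z_N=q^{-\varrho-(N-N')}$, so $0\le\Delta Z_N\le(N-\varrho^*)\log q$. The $i$th vector lies in the span of its predecessors with probability at most $q^{i-1-N}$. Hence $\E(N-\varrho^*)\le1/(q-1)$, which proves the first two claims.

The LUPI learner is correct whenever $\varrho^*=N$ and the test input has $e=0$. Its accuracy is therefore at least $1-\alpha-1/(q-1)$. For the never-PI learner, the test label is uniform unless the test vector lies in the span of the $N'$ vectors with $e_i=0$. That event has probability at most $1/q+(1-\alpha)^N$. Its accuracy is therefore at most $2/q+e^{-\sqrt N}$. Subtracting, and using $e^{-\sqrt N}\le N^{-1/2}$, proves the last claim.
\end{proof}

\end{document}
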